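# AGGREGATION UNDER COVARIATE SHIFT WITHOUT AN OVERLAP ASSUMPTION, IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider squared-loss aggregation of $M$ fixed predictors from $n$ source observations, when risk is measured under a different input law and the density ratio is known. A recent leading-one oracle inequality has remainder of order $B^2\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n$, where $\Gamma_{\mathcal F}$ is a pairwise overlap coefficient that must be finite. Its estimator needs the scale $B$, all pairwise statistics, and a semidefinite program. We give a rule that finds a king of the median-of-means tournament by random pivoting and then moves to one midpoint. It does not use $B$ and runs in expected time $O(nM)$. It satisfies the earlier inequality with a smaller constant, together with a finer inequality that assumes neither finite overlap nor absolute continuity. The new remainder involves only pairs that contain the best predictor, and its worst case is matched by a lower bound for every source law, target law, and dictionary. Up to absolute constants in the risk and the response bound, the rule competes with the minimax rule that knows both input laws, at the cost of a factor $1+\log M/\log(1/\delta)$ in sample size. We prove that this factor is necessary. The upper bound extends to strongly convex losses, unbounded dictionaries, and inexact weights.

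## 1 Introduction

A practitioner holds fitted regression models $\mathcal F=\{f_1,\dots,f_M\}$ and $n$ labeled observations with input law $P$. The models will be used under an input law $Q$, parts of which the source covers poorly or not at all. How close can a combination of them come to the best one?

Anonymous (2026) bounds the excess target risk, with probability $1-\delta$, by $524B^2\max\{1,\Gamma_{\mathcal F}\}/s$. Here $B$ bounds predictions and conditional response moments, $s\asymp n/\log(M/\delta)$, $w$ is the density ratio, and

$$\Gamma_{\mathcal F}=\max_{i,j:\ \mathbb E_Q(f_i-f_j)^2>0}\frac{\mathbb E_P[w^2(f_i-f_j)^2]}{\mathbb E_Q[(f_i-f_j)^2]}.\tag{1}$$

This rate is minimax over the class $\{\Gamma_{\mathcal F}\le G\}$, yet it may say nothing about a given problem. Two poor models that differ on one rarely sampled region can make (1) infinite. **A region that the sample never visits should cost only its target mass, however large its weight.**

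We measure a disagreement $h=f_i-f_j$ by

$$K_\eta(h)=\sup\{\mathbb E_Q[uh]:\ |u|\le1,\ \mathbb E_Pu^2\le\eta\}.\tag{2}$$

A perturbation $Bu$ of the regression function is hard to detect from $1/\eta$ source labels, and it moves the target risk difference by $2B\,\mathbb E_Q[uh]$. Without the constraint $|u|\le1$, the square of (2) would be $\eta$ times the numerator of (1). With the constraint it is always finite.

The construction has two steps. Robust pairwise comparisons can form cycles, so there may be no candidate that beats all others. There is always a *king*, which beats every other candidate directly or through one intermediary, and random pivoting finds one in a linear number of comparisons. We then average the king with the partner that minimizes a robust Q-aggregation score. Either the king, the intermediary, and the best predictor $f_*$ are all close, or one of the two midpoints at the king gains enough curvature to pay for the comparison errors.

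With probability $1-\delta$, the excess risk of this rule is at most

$$\frac1{15}\max_i\Big\{1280\,B\,K_{1/s}(f_i-f_*)-\|f_i-f_*\|_{L_2(Q)}^2-\big(R_Q(f_i)-R_Q(f_*)\big)\Big\},$$

and also at most $430B^2\Gamma_{\mathcal F}/s$. The second bound implies the earlier risk bound, including its constant. The first gives sharp polynomial rates when $\Gamma_{\mathcal F}=\infty$. We show that an expression of the same form is a lower bound for every triple $(P,Q,\mathcal F)$, and that the logarithmic gap in sample size between the two is unavoidable when the input laws are unknown.

## 2 Related work

The closest result is Theorem 1 of Anonymous (2026). We take from that paper the setting, the restriction of weights to the disagreement set, and the pairwise median-of-means (MOM) comparisons. Its estimator projects estimated distances onto Euclidean distance matrices and solves a variational inequality. Its appendix also has a two-model rule with constant 384, which must be given both $B$ and an overlap bound. Among its stated limitations are quadratic cost in $M$, squared loss, bounded dictionaries, and exact ratios. Theorems 1 and 3 below address these.

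Our second step descends from the star algorithm of Audibert (2007) and from greedy Q-aggregation (Dai et al., 2012; see Lecué & Rigollet, 2014, for random design). Both start from an empirical risk minimizer, which cyclic comparisons do not supply. Under heavy tails, MOM tournaments (Lugosi & Mendelson, 2020) have been combined with midpoints by Mendelson (2019) and Mourtada et al. (2022). Those methods first screen the dictionary through thresholded pairwise tests. After importance weighting, the former needs uniform integrability of midpoint differences and the latter needs a bound on $w\,\mathbb E[Y^2\mid X]$. Without shift, Mourtada et al. (2023) obtain bounds that adapt to risk gaps, and Høgsgaard et al. (2026) show that Q-aggregation has nonpositive excess risk with exponentially high probability on each fixed bounded problem.

Unbounded density ratios are commonly handled by global moment conditions and truncation (Cortes et al., 2010; Ma et al., 2023). Our rule has no truncation level. The quantity (2) is the dual form of the classical $K$-functional between $L_1$ and $L_2$, and we use it as a modulus of continuity in the sense of Donoho & Liu (1991). Dang et al. (2023) showed that scalar MOM adapts to a trimmed version of the sampled distribution. Lemma 7 is a variant of that fact.

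Kings go back to Landau (1953). The pivoting routine and its linear expected cost are those of the quick-select algorithm of Acharya et al. (2018), who apply it to density selection with a constant approximation factor. Our contribution at this point is that one midpoint step turns any king into a leading-one, fast-rate aggregate. Finally, in realizable classification with a finite class, knowing the input law saves at most a logarithmic factor in labels (Darnstädt et al., 2013), and sometimes that much (Golovnev et al., 2019). Corollary 5 and Theorem 6 are counterparts for misspecified regression under arbitrary covariate shift.

## 3 Setup and finite-sample overlap

The predictors $f_i:\mathcal X\to[-B,B]$ are fixed and measurable, and we observe $n$ iid source pairs $(X_t,Y_t)$. In an expectation involving $Y$, the subscript $P$ or $Q$ refers to the source or target joint law. Put $R_Q(g)=\mathbb E_Q(g(X)-Y)^2$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(Q)$.

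Let $\mathcal D$ be the set on which some two predictors differ. Take the Lebesgue decomposition $Q|_{\mathcal D}=wP+Q^\perp$, with $w=0$ off $\mathcal D$. The algorithm knows $w$, but not $P$ or $Q$. With $\mu(x)=\mathbb E_Q[Y\mid X=x]$, we assume that $\mathbb E_QY^2<\infty$, that $|\mu|\le B$ holds $Q$-a.e. on $\mathcal D$, and that

$$\mathbb E_P[Y\mid X]=\mu(X),\qquad \mathbb E_P[Y^2\mid X]\le B^2\qquad P\text{-a.e. on }\{w>0\}.\tag{3}$$

The setting of Anonymous (2026) satisfies these conditions with $Q^\perp=0$. We set $\Gamma_{\mathcal F}=\infty$ if $Q^\perp\ne0$. Maxima over empty sets are zero, and $C$ denotes an absolute constant.

Write $R_i=R_Q(f_i)$ and fix an index $*$ minimizing $R_i$. Let $\Delta_i=R_i-R_*$ and $d_{ij}=\|f_i-f_j\|$.

The functional $K_\eta$ is a seminorm on bounded functions $h$ that vanish off $\mathcal D$. For $c\ge1$ and any measurable set $E$ with $Q^\perp(E^c)=0$, it satisfies

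$$K_\eta(h)\le K_{c\eta}(h)\le\sqrt c\,K_\eta(h),\tag{4}$$

$$K_\eta(h)\le \mathbb E_Q[|h|\mathbf 1_E]+\sqrt{\eta\,\mathbb E_P[w^2h^2\mathbf 1_{E^c}]}.\tag{5}$$

Appendix A.1 proves both. The finite-sample overlap at the best predictor is

$$\Gamma_*(\eta)=\max_{i:\ d_{i*}>0}\frac{K_\eta(f_i-f_*)^2}{\eta\,d_{i*}^2}.$$

Taking $E=\mathcal X$ in (5), and $E=\emptyset$ when $Q^\perp=0$, gives $\Gamma_*(\eta)\le\min\{1/\eta,\Gamma_{\mathcal F}\}$.

## 4 Aggregation from a king

Let $M\ge2$ and $0<\delta<1$. We use the same blocks as Anonymous (2026), so that constants can be compared directly. Thus $k$ is the smallest odd integer at least $8\log(2M^2/\delta)$, and $s=\lfloor n/k\rfloor$. The statistic $\mathrm{MOM}_k(Z)$ is the median of the averages of $Z$ over $k$ disjoint blocks of size $s$.

### 4.1 Comparisons and pivoting

Write $\ell_g=(g(X)-Y)^2$ and $\ell_i=\ell_{f_i}$. The comparisons

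$$T_{ij}=\mathrm{MOM}_k\big(w(\ell_i-\ell_j)\big)$$

are antisymmetric, and each is computed only when needed.

Begin with all indices active. In each round, draw a pivot $p$ uniformly from the active set, and retain the active indices $i$ with $T_{ip}<0$. When none is retained, stop and call the last pivot $r$. For every sequence of pivots,

$$\text{each index }l\text{ has an index }p\text{ with }T_{rp}\le0\text{ and }T_{pl}\le0.\tag{6}$$

Indeed, let $p$ be the pivot of the last round in which $l$ is active. Since $l$ is not retained, $T_{lp}\ge0$. The index $r$ either equals $p$ or is retained in that round, so $T_{rp}\le0$.

A round with $N$ active indices uses $N-1$ comparisons. By antisymmetry it retains at most $\binom N2/N=(N-1)/2$ indices on average. The expected cost therefore at least halves from one round to the next, and the expected total is at most $2(M-1)$ for every sample.

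### 4.2 The midpoint step

Let $m_{ij}=(f_i+f_j)/2$, and define the Jensen gap $J_{ij}=\frac12(R_i+R_j)-R_Q(m_{ij})$. For squared loss, $J_{ij}=d_{ij}^2/4$. The score and its target value are

$$S_{ij}=\mathrm{MOM}_k\Big(w\big(\tfrac34\ell_{m_{ij}}+\tfrac18\ell_j-\tfrac78\ell_i\big)\Big),\qquad \bar S_{ij}=\tfrac12(R_j-R_i)-\tfrac34J_{ij}.$$

The value $\bar S_{ij}$ is the change in a Q-aggregation criterion on moving from $f_i$ to $m_{ij}$. It counts three quarters of the Jensen gap and leaves one quarter to absorb estimation error. The rule returns

$$\widehat g=m_{r\widehat\jmath},\qquad \widehat\jmath\in\arg\min_{1\le j\le M}S_{rj},\tag{7}$$

with ties broken by index. The choice $\widehat\jmath=r$ is allowed.

**Theorem 1 (Aggregation without an overlap assumption).** *Under Section 3, let $n\ge k$. With probability at least $1-\delta$, for every sequence of pivots, both*

$$R_Q(\widehat g)-R_*\le\frac1{15}\max_i\big\{1280\,B\,K_{1/s}(f_i-f_*)-d_{i*}^2-\Delta_i\big\}\tag{8}$$

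*and*

$$R_Q(\widehat g)-R_*\le\min\Big\{4B^2,\ \frac{430B^2\Gamma_{\mathcal F}}{s}\Big\}.\tag{9}$$

*The rule uses only the sample, $w$, $\delta$, and the dictionary. It computes at most $3(M-1)$ MOM statistics in expectation, and so takes expected time $O(nM)$ given the predictions and weights.*

The running time is of the same order as the size of the table of predictions. In (8), we may drop $\Delta_i$, bound $K_{1/s}(f_i-f_*)$ by $d_{i*}\sqrt{\Gamma_*(1/s)/s}$, and maximize over $d_{i*}$. This gives

$$R_Q(\widehat g)-R_*\le \frac{C_0B^2\,\Gamma_*(1/s)}{s},\qquad C_0=640^2/15.\tag{10}$$

Thus (8) never exceeds a constant multiple of $B^2\Gamma_{\mathcal F}/s$. Section 5 shows that it can be far smaller.

### 4.3 From a king to an oracle inequality

Put $e_i=16BK_{1/s}(f_i-f_*)$. Appendix A.3 shows that, with probability at least $1-\delta$, all $i,j$ satisfy

$$|T_{ij}-(R_i-R_j)|\le e_i+e_j,\qquad |S_{ij}-\bar S_{ij}|\le\tfrac54e_i+\tfrac12e_j.\tag{11}$$

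The rest of the argument is deterministic.

**Proposition 2.** *Suppose that (11) holds for numbers $e_i\ge0$ with $e_*=0$, and that $J_{ij}\ge d_{ij}^2/4$ for a pseudometric $d$. Then*

$$R_Q(\widehat g)-R_*\le\Omega/15,\qquad \Omega=\max_i\{80e_i-d_{i*}^2-\Delta_i\}.$$

*Proof.* The index $i=*$ shows that $\Omega\ge0$. Take $p$ from (6) with $l=*$. The first inequality in (11) gives

$$\Delta_p\le e_p,\qquad \Delta_r\le\Delta_p+e_p+e_r\le2e_p+e_r.\tag{12}$$

Write $j=\widehat\jmath$, $V=J_{r*}+J_{rp}$, and $W=J_{rj}$. The excess risk $\mathcal E=R_Q(\widehat g)-R_*$ equals

$$\mathcal E=\tfrac12(\Delta_r+\Delta_j)-W=\Delta_r+\bar S_{rj}-\tfrac14W.\tag{13}$$

By (7), $S_{rj}\le\frac12(S_{r*}+S_{rp})$. The target value of the right side is

$$\tfrac12(\bar S_{r*}+\bar S_{rp})=\tfrac14\Delta_p-\tfrac12\Delta_r-\tfrac38V.\tag{14}$$

Apply (11) to these three scores and then use (12):

$$\begin{aligned}\mathcal E&\le\tfrac12\Delta_r+\tfrac14\Delta_p+\tfrac52e_r+\tfrac14e_p+\tfrac12e_j-\tfrac38V-\tfrac14W\\&\le3e_r+\tfrac32e_p+\tfrac12e_j-\tfrac38V-\tfrac14W.\end{aligned}\tag{15}$$

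We now absorb the three errors. The curvature assumption and the triangle inequality give

$$d_{r*}^2\le4V,\qquad d_{p*}^2\le8V,\qquad d_{j*}^2\le8V+8W.$$

By (13), $\Delta_j\le2\mathcal E+2W$. Substituting these bounds and (12) into $80e_i\le\Omega+d_{i*}^2+\Delta_i$ yields

$$79e_p\le\Omega+8V,\qquad 79e_r\le\Omega+4V+2e_p,\qquad 80e_j\le\Omega+8V+10W+2\mathcal E.$$

Consequently,

$$\begin{aligned}\tfrac32e_p&\le0.019\,\Omega+0.152\,V,\\ 3e_r&\le0.039\,\Omega+0.160\,V,\\ \tfrac12e_j&\le0.007\,\Omega+0.050\,V+W/16+\mathcal E/80.\end{aligned}$$

The coefficients of $V$ sum to $0.362<3/8$. Hence (15) gives $\frac{79}{80}\mathcal E\le0.065\,\Omega$, and so $\mathcal E\le\Omega/15$. □

This proves (8). Appendix B proves (9) on the same event, which completes Theorem 1.

### 4.4 Other losses and inexact weights

Proposition 2 does not depend on the form of the loss. In this subsection only, drop the boundedness and response assumptions of Section 3, and let the source and target joint laws $\mathsf P,\mathsf Q$ be arbitrary. Let $\ell(\cdot,y)$ be differentiable and $\lambda$-strongly convex on an interval containing all predictions. Define risks and statistics from $\ell_g=\ell(g(X),Y)$, and run the rule with any fixed weight function $v\ge0$ in place of $w$. For a $\mathsf P$-integrable variable $Z$, put

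$$N_\eta(Z)=\sup\{\mathbb E_P[UZ]:\ U=U(X,Y),\ |U|\le1,\ \mathbb E_PU^2\le\eta\}.\tag{16}$$

This is a seminorm, and it is monotone in $|Z|$.

**Theorem 3.** *Let $L_i=\max\{|\ell_i-\ell_*|,\ |\ell'(f_*,Y)(f_i-f_*)|\}$. Suppose that each $R_i$ is finite and each $L_i$ is integrable under $\mathsf Q$ and $v\mathsf P$. If $n\ge k$, then with probability at least $1-\delta$,*

$$R_Q(\widehat g)-R_*\le\frac1{15}\max_i\Big\{80e_i-\frac\lambda2\|f_i-f_*\|^2-\Delta_i\Big\},\qquad e_i=4N_{1/s}(vL_i)+\int L_i\,d|\mathsf Q-v\mathsf P|.$$

*The rule does not use $\lambda$.*

*Proof.* Convexity gives

$$\ell'(f_*,Y)(m_{ij}-f_*)\le\ell_{m_{ij}}-\ell_*\le\tfrac12(\ell_i+\ell_j)-\ell_*,$$

so $|\ell_{m_{ij}}-\ell_*|\le\frac12(L_i+L_j)$. The coefficients of the losses in each statistic sum to zero, so we may subtract $\ell_*$ from every loss. The unweighted integrands of $T_{ij}$ and $S_{ij}$ are then bounded in absolute value by $L_i+L_j$ and $\frac54L_i+\frac12L_j$, respectively.

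For either integrand $\zeta$, Lemma 7 and the union bound of Appendix A.3 give

$$|\mathrm{MOM}_k(v\zeta)-\mathbb E_Q\zeta|\le4N_{1/s}(v\zeta)+\int|\zeta|\,d|\mathsf Q-v\mathsf P|.$$

This implies (11). Strong convexity gives $J_{ij}\ge\frac\lambda8\|f_i-f_j\|^2$, so Proposition 2 applies with $d_{ij}^2=\frac\lambda2\|f_i-f_j\|^2$. □

For squared loss with $\mathsf Q=v\mathsf P$, Theorem 3 needs only square-integrability of $Y$ and the $f_i$ under the target law.

For a second case, let the loss be $L$-Lipschitz, let $\mathsf Q=w(x)\mathsf P$, and let $v(x)$ vanish wherever $w$ does. Put $\chi^2=\mathbb E_Q(v/w-1)^2$. Cauchy–Schwarz gives $\mathbb E_P[|v-w|L_i]\le L\chi\|f_i-f_*\|$, and therefore $e_i\le4LK_{1/s}(f_i-f_*)+5L\chi\|f_i-f_*\|$. The excess risk is then at most

$$\frac{CL^2}{\lambda}\Big(\frac{\Gamma_*(1/s)}s+\chi^2\Big).$$

This covers logistic loss on bounded scores, with weights fitted on an independent sample.

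## 5 What finite-sample overlap permits

We return to squared loss. In each of the following settings, (8) gives information that $\Gamma_{\mathcal F}$ cannot.

**Infinite pairwise overlap.** We extend an example of Anonymous (2026) to stronger shifts. Let $Q$ be uniform on $(0,1)$, let $P$ have density $(\gamma+1)x^\gamma$, and let $f_j=h_0+\theta_jx^\alpha$ with $\alpha\ge0$ and the $\theta_j$ not all equal. If $\gamma>2\alpha+1$, then $\Gamma_{\mathcal F}=\infty$.

For $\eta\le1$, put $\rho=\eta^{1/(\gamma+1)}$. Using $u=\mathbf 1_{(0,\rho)}$ in (2) and $E=(0,\rho)$ in (5) gives $K_\eta(x^\alpha)\asymp\rho^{\alpha+1}$. By (10), uniformly in the coefficients,

$$R_Q(\widehat g)-R_*\le C_{\alpha,\gamma}B^2\Big(\frac{\log(M/\delta)}n\Big)^{(2\alpha+2)/(\gamma+1)}.$$

Corollary 5(b) shows that this exponent is optimal.

**Pairs away from the best predictor.** Take two inputs with target masses $1-1/\kappa$ and $1/\kappa$ and weights $1$ and $\kappa\ge2$. Put the remaining source mass on a third input where all predictors vanish. On the first two inputs, let $f_1=(B,B)$, $f_2=(B,0)$, and $f_3=(0,0)$. The pair $f_1,f_2$ makes $\Gamma_{\mathcal F}=\kappa$. The pairs containing $f_3$ have ratios $2-1/\kappa$ and $1$. Whenever $f_3$ is best, $\Gamma_*(\eta)\le2$ for all $\kappa$ and $\eta$.

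**Disagreement outside the source support.** In (5), take $E$ to be the union of $\{w>\tau\}$ and a $P$-null subset of $\mathcal D$ carrying $Q^\perp$. Then $K_\eta(h)\le\|h\|(\sqrt{Q(E)}+\sqrt{\eta\tau})$. For every shift and every dictionary, (10) gives

$$R_Q(\widehat g)-R_*\le2C_0B^2\inf_{\tau>0}\Big\{Q^\perp(\mathcal X)+\mathbb E_P[w\mathbf 1\{w>\tau\}]+\frac\tau s\Big\}.$$

**A vanishing remainder.** If $Q^\perp=0$, the same choice of $E$ shows that $K_\eta(h)\to0$ as $\eta\to0$. Also, $K_\eta(h)=0$ when $\|h\|=0$. The right side of (8) is therefore exactly zero once $s$ exceeds a threshold depending only on $P,Q,\mathcal F$, and $B$. This holds even if $\Gamma_{\mathcal F}=\infty$ or several candidates tie for the smallest risk.

## 6 Lower bounds for every design

We now ask whether (8) reflects the difficulty of each individual problem. Fix $P$, $Q$, and $\mathcal F$, and consider all conditional response laws that are common to both populations and satisfy $\mathbb E[Y^2\mid X]\le b^2$. Let $\mathfrak R_{n,\delta}(\mathcal F,b)$ be the infimum of the excess risks that some rule guarantees with probability $1-\delta$ over this family. The rule may know $P$, $Q$, and $b$, may be randomized, and may output any measurable function.

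**Theorem 4 (Lower bound for every design).** *For all $P,Q,\mathcal F$, all $n\ge1$ and $0<\delta<1/4$, and all $b>0$ with $|f_i|\le b/2$ for every $i$,*

$$\mathfrak R_{n,\delta}(\mathcal F,b)\ge\frac14\max_{i,j}\big\{bK_\eta(f_i-f_j)-d_{ij}^2\big\},\qquad \eta=\frac{\log(1/(4\delta))}n.$$

Theorems 1 and 4 can be compared in two ways. The first keeps the dictionary fixed and enlarges the response bound by a constant. The second keeps the response bound fixed and considers the rescalings $t\mathcal F$, which all have the same coefficient (1). Define

$$\Psi(\eta)=\max_{i,j:\ d_{ij}>0}\min\Big\{BK_\eta(f_i-f_j),\ \frac{B^2K_\eta(f_i-f_j)^2}{d_{ij}^2}\Big\}.$$

**Corollary 5.** *Under Section 3, let $\delta\le1/16$ and $n\ge k$.*

*(a) Put $n'=\lfloor s\log(1/(4\delta))\rfloor\asymp n\log(1/\delta)/\log(M/\delta)$. With probability at least $1-\delta$,*

$$R_Q(\widehat g)-R_*\le\tfrac4{15}\,\mathfrak R_{n',\delta}(\mathcal F,1280B).$$

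*(b) We have*

$$\frac1{32}\Psi\Big(\frac{\log(1/\delta)}n\Big)\le\sup_{0<t\le1}\mathfrak R_{n,\delta}(t\mathcal F,B)\le C\,\Psi\Big(\frac{\log(M/\delta)}n\Big),$$

*and the rule (7) attains the upper bound.*

When $\delta\le1/M$, part (b) determines this minimax risk up to absolute constants for every $P$, $Q$, and $\mathcal F$. It also explains the earlier coefficient, since $\Psi(\eta)/\eta\to B^2\Gamma_{\mathcal F}$ as $\eta\to0$ (Appendix A.1). In particular, at fixed $\delta$ the rate over rescalings is $O(1/n)$ if and only if $\Gamma_{\mathcal F}<\infty$.

Part (a) gives our rule a sample larger by a factor of order $1+\log M/\log(1/\delta)$. No rule that knows the input laws only through $w$ can avoid this factor, whatever constants replace $4/15$ and $1280$.

**Theorem 6 (Cost of not knowing the input law).** *For each $A\ge1$ there is $c_A>0$ with the following property. Let $M\ge\lceil16A^2\rceil^4$ and $\delta\le1/16$. There are $M$ predictors bounded by $B$, input laws $P_1,\dots,P_M$, an accuracy $\varepsilon>0$, and a sample size $n_0$ such that, for $P=Q=P_\theta$ and $w\equiv1$:*

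1. *For every $\theta$, $\mathfrak R_{n_0,\delta}(\mathcal F,AB)\le\varepsilon/A$.*
2. *Any rule that is not told $\theta$ and uses $n\le c_An_0\log M/\log(1/\delta)$ observations has excess risk at least $\varepsilon$ with probability at least $1/2$, for some $\theta$ and some response with $|Y|=B$.*

For Theorem 4, we place the regression function at the midpoint of a pair and perturb it along a function $u$ from (2). For Theorem 6, one input has a constant multiple of the mass of each other input. A rule that knows this input needs only order $\log(1/\delta)$ labels there. A rule that does not needs order $\log M$ labels there to distinguish it from chance fluctuations elsewhere. Appendix C gives the proofs.

## 7 Conclusion and limitations

A king of the MOM tournament and one midpoint step give a leading-one oracle inequality under arbitrary covariate shift. The rule runs in expected linear time and needs no scale or overlap input. Its remainder weighs the seminorm $K_\eta$ against curvature, and the same balance appears in a lower bound for every design.

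The constants in (8) are large, and for a fixed dictionary the optimality statement enlarges the response bound by one of them. When the input laws are known and $\log M$ is much larger than $\log(1/\delta)$, the two sides of Corollary 5(b) need not match. The rule takes $\delta$ as an input, and the lower bounds concern squared loss with exact weights. We have not evaluated the rule experimentally.

## A The simultaneous MOM event

### A.1 Properties of the seminorm

The functional $K_\eta$ is a supremum of linear functionals over a symmetric set that grows with $\eta$. If $u$ is admissible at level $c\eta$, then $u/\sqrt c$ is admissible at level $\eta$. This proves the seminorm property and (4).

For (5), write $\mathbb E_Q[uh]=\mathbb E_Q[uh\mathbf 1_E]+\mathbb E_P[uwh\mathbf 1_{E^c}]$. Use $|u|\le1$ in the first term and Cauchy–Schwarz in the second.

We next identify the limit of $\Psi(\eta)/\eta$. Let $\|h\|>0$. For $\eta\le1$, the choice $u=\sqrt\eta\,\mathrm{sign}(h)$ shows that $K_\eta(h)>0$ and that $K_\eta(h)/\eta\to\infty$ as $\eta\to0$.

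Suppose $Q^\perp=0$, and let $z_\tau$ be $wh$ clipped to $[-\tau,\tau]$. For small $\eta$, the function $u=\sqrt\eta\,z_\tau/(\mathbb E_Pz_\tau^2)^{1/2}$ is admissible, so $K_\eta(h)^2\ge\eta\,\mathbb E_Pz_\tau^2$. Letting $\tau\to\infty$ and using (5) gives $K_\eta(h)^2/\eta\to\mathbb E_P[w^2h^2]$. If instead $Q^\perp\ne0$, some pair has $K_\eta(h)\ge\int|h|\,dQ^\perp>0$ for all $\eta$. In both cases $\Psi(\eta)/\eta\to B^2\Gamma_{\mathcal F}$.

### A.2 A scalar bound under one moment

**Lemma 7.** *Let $Z$ be integrable, with mean $m$ and variance $\sigma^2\in[0,\infty]$. Let $k$ be odd and $s\ge1$, and put*

$$\rho=\min\big\{4N_{1/s}(Z),\ \tfrac53\sigma/\sqrt s\big\},$$

*with $N$ as in (16). Each of the events $\mathrm{MOM}_k(Z)>m+\rho$ and $\mathrm{MOM}_k(Z)<m-\rho$ has probability at most $\frac35e^{-k/8}$.*

*Proof.* If $\rho=0$, then $Z$ is almost surely constant, so assume $\rho>0$. Write $N=N_{1/s}(Z)$. We first find a decomposition $Z=Z'+Z''$ with

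$$\sqrt{\mathbb E Z'^2/s}+\mathbb E|Z''|\le N.\tag{17}$$

If $\mathbb P(Z\ne0)\le1/s$, take $Z'=0$ and use $U=\mathrm{sign}(Z)$ in (16). Otherwise, by continuity, some $\tau>0$ satisfies $\mathbb E\min\{1,Z^2/\tau^2\}=1/s$. Let $Z'$ be $Z$ clipped to $[-\tau,\tau]$, so that $\mathbb EZ'^2=\tau^2/s$. Then $U=Z'/\tau$ is admissible, and it equals $\mathrm{sign}(Z'')$ wherever $Z''\ne0$. Thus $N\ge\mathbb E[UZ]=\tau/s+\mathbb E|Z''|$, which is (17).

A block mean $\bar Z$ consequently satisfies

$$\mathbb E(\bar Z-m)_+=\tfrac12\mathbb E|\bar Z-m|\le\tfrac12\sqrt{\mathbb EZ'^2/s}+\mathbb E|Z''|\le N.$$

Markov's inequality gives $\mathbb P(\bar Z-m>4N)\le1/4$. When $\sigma<\infty$, Cantelli's inequality gives $\mathbb P(\bar Z-m>\frac53\sigma/\sqrt s)\le9/34$. Each block mean therefore exceeds $m+\rho$ with probability at most $9/34$.

Let $H$ count the blocks that do so. By independence and Markov's inequality for $(25/9)^H$,

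$$\mathbb P\Big(H\ge\frac{k+1}2\Big)\le\Big(\frac35\Big)^{k+1}\Big(\frac{50}{34}\Big)^k=\frac35\Big(\frac{15}{17}\Big)^k\le\frac35e^{-k/8},$$

because $\log(17/15)>1/8$. Apply the same argument to $-Z$ for the lower tail. □

### A.3 Pairwise errors

By antisymmetry, controlling all $T_{ij}$ takes $M(M-1)$ one-sided events from Lemma 7. Controlling all $S_{ij}$ takes $2M(M-1)$ more. The total failure probability is at most $3M^2\cdot\frac35e^{-k/8}\le0.9\,\delta$. The resulting event does not depend on the pivots, and we work on it from now on.

For squared loss, the two integrands are

$$\ell_i-\ell_j=2(f_i-f_j)(m_{ij}-Y),$$

$$\tfrac34\ell_{m_{ij}}+\tfrac18\ell_j-\tfrac78\ell_i=(f_j-f_i)\big(\tfrac{11}{16}f_i+\tfrac5{16}f_j-Y\big).$$

Both have the form $\zeta=2c\,h\,(g-Y)$ with $h=\pm(f_i-f_j)$ and $|g|\le B$. Here $c=1$ for $T$ and $c=1/2$ for $S$. The assumptions of Section 3 give

$$\mathbb E_P[\zeta^2\mid X]\le16c^2B^2h^2\ \text{ on }\{w>0\},\qquad |\mathbb E_P[w\zeta]-\mathbb E_Q\zeta|\le4cB\int|h|\,dQ^\perp.\tag{18}$$

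Let $U$ be admissible in (16), and put $\bar u(X)=\mathbb E_P[U^2\mid X]^{1/2}$. Then $0\le\bar u\le1$ and $\mathbb E_P\bar u^2\le\eta$. Conditional Cauchy–Schwarz gives $\mathbb E_P[Uw\zeta]\le4cB\,\mathbb E_P[\bar uw|h|]$. Redefine $\bar u$ to be one on a $P$-null set carrying $Q^\perp$, and use $u=\bar u\,\mathrm{sign}(h)$ in (2). Taking the supremum over $U$ gives

$$N_\eta(w\zeta)+4cB\int|h|\,dQ^\perp\le4cBK_\eta(h).$$

Together with Lemma 7 and (18), this yields

$$|\mathrm{MOM}_k(w\zeta)-\mathbb E_Q\zeta|\le16cBK_{1/s}(f_i-f_j)\le c(e_i+e_j),$$

where the last step is the triangle inequality through $f_*$. This implies (11).

If $\Gamma_{\mathcal F}<\infty$, the bias in (18) is zero and $\mathrm{Var}_P(w\zeta)\le16c^2B^2\Gamma_{\mathcal F}d_{ij}^2$. This includes the case $d_{ij}=0$, in which $wh=0$ almost surely. The second radius in Lemma 7 then gives, on the same event,

$$|T_{ij}-(R_i-R_j)|\le ad_{ij},\qquad|S_{ij}-\bar S_{ij}|\le\tfrac a2d_{ij},\qquad a=\tfrac{20}3B\sqrt{\Gamma_{\mathcal F}/s}.\tag{19}$$

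## B The bound under finite pairwise overlap

The excess risk is the $Q$-integral over $\mathcal D$ of $(\widehat g-\mu)^2-(f_*-\mu)^2$, so it is at most $4B^2$.

Now assume (19). Take $p$ from (6) with $l=*$, and put $x=d_{r*}$, $y=d_{rp}$, and $z=d_{r\widehat\jmath}$. Then

$$\Delta_p\le ad_{p*}\le a(x+y),\qquad\Delta_r\le\Delta_p+ay\le a(x+2y).$$

Use (13), (14), and $S_{r\widehat\jmath}\le\frac12(S_{r*}+S_{rp})$, with $V=(x^2+y^2)/4$ and $W=z^2/4$:

$$\begin{aligned}\mathcal E&\le\tfrac12\Delta_r+\tfrac14\Delta_p+\tfrac a4(x+y)+\tfrac a2z-\tfrac3{32}(x^2+y^2)-\tfrac1{16}z^2\\&\le\big(ax-\tfrac3{32}x^2\big)+\big(\tfrac32ay-\tfrac3{32}y^2\big)+\big(\tfrac a2z-\tfrac1{16}z^2\big)\\&\le\big(\tfrac83+6+1\big)a^2=\frac{11600}{27}\cdot\frac{B^2\Gamma_{\mathcal F}}s.\end{aligned}$$

Since $11600/27<430$, this proves (9).

## C Proofs of the lower bounds

We use two standard facts (Tsybakov, 2009, Section 2.4). The first is $\mathrm{KL}\le\chi^2$. The second is the Bretagnolle–Huber inequality: for any event $E$,

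$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)\}.$$

### C.1 Proof of Theorem 4

Fix $i,j$, put $h=f_i-f_j$, and let $u$ be admissible in (2). Set $\varphi=bu/4$ and $\mu_\pm=m_{ij}\pm\varphi$, so that $|\mu_\pm|\le3b/4$. Under the two hypotheses, let $Y\in\{-b,b\}$ have conditional mean $\mu_+$ or $\mu_-$.

The conditional $\chi^2$-divergence is

$$\frac{(\mu_+-\mu_-)^2}{b^2-\mu_-^2}\le\frac47u^2.$$

The laws of the sample therefore satisfy $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac47n\eta<\log(1/(4\delta))$.

Let $\mathcal E_\pm(g)$ be the excess risks of a function $g$. Compare with $f_i$ under the first hypothesis and with $f_j$ under the second. Since $\|f_i-\mu_+\|=\|f_j-\mu_-\|=\|\varphi-h/2\|$,

$$\begin{aligned}\mathcal E_+(g)+\mathcal E_-(g)&\ge\|g-\mu_+\|^2+\|g-\mu_-\|^2-2\|\varphi-h/2\|^2\\&\ge2\|\varphi\|^2-2\|\varphi-h/2\|^2=2\rho,\end{aligned}$$

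where $\rho=\frac14(b\langle u,h\rangle-d_{ij}^2)$.

For any rule with output $g$, let $E=\{\mathcal E_+(g)\ge\rho\}$. On $E^c$ we have $\mathcal E_-(g)\ge\rho$. The Bretagnolle–Huber inequality gives $\mathbb P_+(E)+\mathbb P_-(E^c)>2\delta$. Under one of the hypotheses, the excess risk is thus at least $\rho$ with probability greater than $\delta$. Hence $\mathfrak R_{n,\delta}(\mathcal F,b)\ge\rho$. Take the supremum over $u$, $i$, and $j$. □

### C.2 Proof of Corollary 5

(a) Since $\log(1/(4\delta))>1$, we have $n'\ge1$. Moreover, $\log(1/(4\delta))/n'\ge1/s$. Drop $\Delta_i$ from (8) and apply Theorem 4 with $b=1280B$.

(b) By (4), $\Psi$ is nondecreasing and $\Psi(c\eta)\le c\Psi(\eta)$ for $c\ge1$.

For the lower bound, fix a pair with $d=d_{ij}>0$. Let $K=K_\eta(f_i-f_j)$ with $\eta=\log(1/(4\delta))/n$, and choose $t=\min\{1/2,\ BK/(2d^2)\}$. Theorem 4 applies to $t\mathcal F$ with $b=B$ and gives

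$$\mathfrak R_{n,\delta}(t\mathcal F,B)\ge\tfrac14(tBK-t^2d^2)\ge\tfrac18tBK=\tfrac1{16}\min\{BK,\ B^2K^2/d^2\}.$$

Maximize over pairs and use $\log(1/(4\delta))\ge\frac12\log(1/\delta)$. If no such pair exists, Theorem 4 with $i=j$ gives the required bound of zero.

For the upper bound, apply (8) to $t\mathcal F$. Write $d=d_{i*}$ and $K=K_{1/s}(f_i-f_*)$ for the unscaled predictors, where $*$ now indexes the best member of $t\mathcal F$. Terms with $d=0$ are nonpositive. Each other term is at most

$$\tfrac1{15}(1280\,tBK-t^2d^2)\le C_0\min\{BK,\ B^2K^2/d^2\}.$$

The excess risk is thus at most $C_0\Psi(1/s)$, and $1/s\le2k/n\le C\log(M/\delta)/n$. □

### C.3 Proof of Theorem 6

Let $\mathcal X=\{1,\dots,M\}$ and $f_i=B\mathbf 1_{\{i\}}$. Put

$$\kappa=\lceil16A^2\rceil,\qquad q=\frac\kappa{M-1+\kappa},\qquad\varepsilon=\frac{qB^2}4.$$

The law $P_\theta$ gives mass $q$ to $\theta$ and mass $q/\kappa$ to each other input.

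**Known input law.** Let $k_0$ be the smallest odd integer at least $8\log(2/\delta)$. Put $s_0=\lceil23A^3/q\rceil$ and $n_0=k_0s_0$. Since $k_0\le11\log(1/\delta)$ and $s_0\le24A^3/q$,

$$n_0\le264A^3\log(1/\delta)/q.\tag{20}$$

The variable $Y\mathbf 1\{X=\theta\}/q$ has mean $\mu(\theta)$ and variance at most $A^2B^2/q$. Let $\widehat\mu$ be its MOM estimate from $k_0$ blocks of size $s_0$. By Lemma 7, with probability at least $1-\delta$,

$$(\widehat\mu-\mu(\theta))^2\le\frac{25A^2B^2}{9qs_0}\le\frac{B^2}{8A}.$$

Predict $\widehat\mu$ at $\theta$ and zero elsewhere. Against any $f_j$, the input $\theta$ contributes at most $qB^2/(8A)$ to the risk difference. If $j\ne\theta$, the input $j$ contributes

$$\frac q\kappa\big(2B\mu(j)-B^2\big)\le\frac{2AB^2q}\kappa\le\frac{qB^2}{8A}.$$

No other input contributes. The excess risk is at most $\varepsilon/A$, which proves the first claim.

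**Unknown input law.** Define a joint law $\mathsf P_\theta$ by drawing $X$ from $P_\theta$, setting $Y=B$ if $X=\theta$, and taking $Y$ uniform on $\{-B,B\}$ otherwise. The regression function is $f_\theta$, so the excess risk of $g$ is

$$q(g(\theta)-B)^2+\frac q\kappa\sum_{i\ne\theta}g(i)^2.$$

If this is less than $\varepsilon$, the list $\mathcal L=\{i:g(i)>B/2\}$ contains $\theta$ and has at most $\kappa$ elements. Call the latter event *success*, and let $\pi$ be its probability when $\theta$ is uniform.

Let $\mathsf P_0$ be uniform on $\mathcal X\times\{-B,B\}$. The ratio $d\mathsf P_\theta/d\mathsf P_0$ equals $2Mq\le2\kappa$ at $(\theta,B)$ and is at most one elsewhere. Hence $\mathrm{KL}(\mathsf P_\theta,\mathsf P_0)\le q\log(2\kappa)$.

If the sample is instead drawn from $\mathsf P_0$ independently of $\theta$, success has probability at most $\kappa/M$. The data-processing inequality for the indicator of success gives

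$$\pi\log(M/\kappa)-\log2\le nq\log(2\kappa).$$

Set $c_A=1/(1056A^3\log(2\kappa))$. By (20), the right side is at most $\frac14\log M$ for the stated range of $n$. Since $M\ge\kappa^4\ge256$, we also have $\log(M/\kappa)\ge\frac34\log M$ and $\log2\le\frac18\log M$. It follows that $\pi\le1/2$. For some $\theta$, the excess risk is therefore at least $\varepsilon$ with probability at least $1/2$. □
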